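\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{span}

\title{Near-optimal non-asymptotic confidence regions\\ on any separable RKHS.\\ The case of a random design with known law.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function in a separable reproducing kernel Hilbert space (RKHS) is observed without noise on a random design of known law. The usual confidence regions combine a bound on its norm with the power function, which gives the worst-case error on a fixed design. We determine what replaces the power function when the design is random. For any finite set of prediction points, there is a Gaussian prior with paths in the RKHS whose kriging ellipsoid, scaled by a norm bound, is a non-asymptotic confidence region. Its volume radius is minimax up to a factor depending only on the confidence level. For i.i.d.\ designs and totally bounded domains, we deduce a global band whose width is minimax at every point, up to constants, a discretization term, and a metric entropy factor in the sample size. This factor cannot be removed in general. Examples show that the gain over the power function ranges from a constant factor in width to an exponential saving in sample size.
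\end{abstract}

\section{Introduction}

Let $f$ be an unknown element of a RKHS $\cH$ of functions on a set $\X$. The data are the exact values of $f$ on a random design $\bX=(X_1,\dots,X_n)$. We look for a region $\Omega(\alpha)$, as small as possible, such that
\begin{equation}\label{eq:cover}
\p\big(f\in\Omega(\alpha)\big)\ge 1-\alpha
\end{equation}
for every $f$ compatible with the prior information, for instance a bound on $\|f\|$.

Gamboa and Roustant \cite{GR} start from the classical inequality
\begin{equation}\label{eq:power}
|f(x)-\hat f(x)|^2\le \|f\|^2\,C(x),
\end{equation}
where $\hat f$ is the minimal norm interpolator and $C$ is the power function. They then estimate $\|f\|$ in the Paley-Wiener space and in $\cH^1(0,1)$. The bands of Cs\'aji and Horv\'ath \cite{CH22,CH26} are also proportional to $\sqrt{C(x)}$, and the norm estimation step is studied further in \cite{WTF}. Two issues are left open in \cite{GR}. The first is the extension to a general RKHS. The second is that the regions overcover, which is partly attributed to \eqref{eq:power}.

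Inequality \eqref{eq:power} is sharp on a fixed design \cite{GW}. However, the function that attains it depends on the design, whereas in \eqref{eq:cover} the function is chosen before the design is drawn. We therefore ask for the sharp form of \eqref{eq:power} on a random design.

We answer this question for every separable RKHS and every known design law. Given $x$ and $0<\varepsilon\le1$, there is a Gaussian process $Y$ with $\E\|Y\|^2\le1+\varepsilon$ whose kriging predictor $\hat f_\Sigma$ and kriging variance $C_\Sigma$ satisfy
\begin{equation}\label{eq:new}
\E\,\frac{|f(x)-\hat f_\Sigma(x)|^2}{C_\Sigma(x)}\le\|f\|^2\qquad\text{for every } f\in\cH .
\end{equation}
The expectation is over the design only. The same process shows that no other procedure, linear or not, has a uniformly smaller error bar, apart from the factor $1+\varepsilon$. This holds jointly at any number of points (Theorem~\ref{thm:main}). For i.i.d.\ designs it yields a global band, at the price of a metric entropy factor in the sample size (Theorem~\ref{thm:band}). The norm enters only as a multiplier. Under the bias assumption of \cite{GR}, it can be replaced by a statistic (Proposition~\ref{prop:norm}).

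Several ingredients have a long history. Least favourable Gaussian priors on ellipsoids are due to Pinsker \cite{Pin}, and Donoho \cite{Don} proved that affine confidence intervals are nearly minimax under Gaussian noise. Bayesian lower bounds for randomized algorithms go back to Bakhvalov \cite{Bak}, and minimax principles and optimal linear randomized methods are studied in \cite{Mat,Nov}. These works do not provide an error bar that adapts to a noiseless random design. Our variational argument is modelled on the equivalence theorem of Kiefer and Wolfowitz \cite{KW} and on log-optimal investment \cite{BC}. For uniform recovery in a RKHS, worst-case bounds are given in \cite{KWW,KPUU}, and noisy data are treated in \cite{CLW}. Kunsch \cite{Kun} showed that randomization can help greatly when arbitrary linear functionals of $f$ may be observed. Here only function values are available.

Section~\ref{sec:frame} sets up the notation and a general lower bound. Section~\ref{sec:main} contains the main results. Section~\ref{sec:PW} shows that, at a given point, \eqref{eq:power} has the right order in $n$ for the two spaces of \cite{GR}. Section~\ref{sec:gain} finds the optimal width for two families of kernels where \eqref{eq:power} requires far too many points. Section~\ref{sec:concl} discusses the limits of the results, and the Appendix collects the classical facts that we use.

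\section{General framework}\label{sec:frame}

\subsection{Kriging under a prior carried by the RKHS}

Let $\cH$ be a real separable RKHS with measurable kernel $K$ and norm $\|\cdot\|$, and put $k_x=K(x,\cdot)$. The law of $\bX$ is known and does not depend on $f$. All procedures are measurable. Fix prediction points $\bx=(x_1,\dots,x_\ell)$ and let
\[
E=\Span(k_{X_1},\dots,k_{X_n}),\qquad F=E+\Span(k_{x_1},\dots,k_{x_\ell}).
\]
A bounded positive semi-definite operator $\Sigma$ on $\cH$ defines a kernel $K_\Sigma(y,z)=\langle k_y,\Sigma k_z\rangle$. The associated kriging predictor and kriging covariance are
\begin{align*}
\hat f_\Sigma(\bx)&=K_\Sigma(\bx,\bX)K_\Sigma(\bX,\bX)^{+}f(\bX),\\
C_\Sigma(\bx)&=K_\Sigma(\bx,\bx)-K_\Sigma(\bx,\bX)K_\Sigma(\bX,\bX)^{+}K_\Sigma(\bX,\bx),
\end{align*}
where $^+$ is the pseudo-inverse. The choice $\Sigma=I$ gives $\hat f$ and $C$. For a single point,
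\begin{equation}\label{eq:min}
C_\Sigma(x)=\min_{v\in k_x+E}\langle v,\Sigma v\rangle .
\end{equation}
If $\tr\Sigma<\infty$, there is a Gaussian element $Y\sim\mathcal N(0,\Sigma)$ of $\cH$, and $\E\|Y\|^2=\tr\Sigma$. We always take $Y$ independent of $\bX$. Given $\bX$ and $Y(\bX)$, the vector $Y(\bx)$ is Gaussian with covariance $C_\Sigma(\bx)$.

For a positive semi-definite matrix $A$, put $|v|_A^2=v^\top A^+v$ if $v$ is in the range of $A$, and $|v|_A^2=\infty$ otherwise. The kriging ellipsoid with multiplier $R$ is
\[
\cE_\Sigma(R)=\big\{v\in\R^\ell:\ |v-\hat f_\Sigma(\bx)|^2_{C_\Sigma(\bx)}\le \ell R^2\big\}.
\]
When $\ell=1$, it is the interval $\hat f_\Sigma(x)\pm R\sqrt{C_\Sigma(x)}$.

\subsection{A lower bound for all confidence regions}

The competing region below may have any shape, and its size may depend on the observed values.

\begin{prop}\label{prop:lower}
Let $\Lambda$ be positive semi-definite with $\tr\Lambda\le2$. Let $J\subset\R^\ell$ be a region built from the data, with $\p(f(\bx)\in J)\ge1-\alpha$ for all $f$ in a closed ball of $\cH$ of radius $R$. Then, for each $\lambda>0$, some $f$ in this ball satisfies
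\[
\p\big(\vol J\ge\lambda^\ell\vol\cE_\Lambda(R)\big)\ge1-\alpha-(7\lambda)^\ell .
\]
\end{prop}

\begin{proof}
Let $f_0$ be the centre of the ball and take $f=f_0+RY/2$, with $Y\sim\mathcal N(0,\Lambda)$. By Markov's inequality, the event $G$ that $f$ lies in the ball has probability at least $1/2$. Let $H$ be the event $\vol J<\lambda^\ell\vol\cE_\Lambda(R)$. On $H$, the matrix $C_\Lambda=C_\Lambda(\bx)$ is invertible, and the conditional density of $f(\bx)$ given the data is at most $(\pi R^2/2)^{-\ell/2}(\det C_\Lambda)^{-1/2}$. The unit ball of $\R^\ell$ has volume at most $(2\pi e/\ell)^{\ell/2}$, so
\[
\vol\cE_\Lambda(R)\le(2\pi eR^2)^{\ell/2}(\det C_\Lambda)^{1/2}.
\]
Hence $\p(H,\,f(\bx)\in J)\le(2\sqrt e\lambda)^\ell$. Since $\p(G,\,f(\bx)\notin J)\le\alpha\p(G)$, we get
\[
\p(H\mid G)\le\alpha+2(2\sqrt e\lambda)^\ell\le\alpha+(7\lambda)^\ell .
\]
The left side is an average over the ball, so the bound holds for one of its elements.
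\end{proof}

\section{Main results}\label{sec:main}

\subsection{Confidence regions at finitely many points}

Proposition~\ref{prop:lower} gives one lower bound for each prior. We now show that one of them is always attained.

\begin{thm}[The error bound on a random design]\label{thm:main}
Let $\cH$ be any separable RKHS, let $\bX$ have any law, and let $\bx\in\X^\ell$ and $0<\varepsilon\le1$. There is an injective positive operator $\Sigma$ with $\tr\Sigma\le1+\varepsilon$, depending only on $K$, $\bx$, $\varepsilon$ and the law of $\bX$, such that
\begin{equation}\label{eq:main}
\E\,\big|f(\bx)-\hat f_\Sigma(\bx)\big|^2_{C_\Sigma(\bx)}\le\ell\,\|f\|^2\qquad\text{for every }f\in\cH .
\end{equation}
Moreover, the following holds.
\begin{enumerate}
\item[(i)] The inequality is sharp. Let $T\in\R^\ell$ and a positive definite matrix $A$ be any functions of the data such that $\E|f(\bx)-T|_A^2\le\ell\|f\|^2$ for every $f\in\cH$. Then, for some $f$,
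\[
\E\big[(\det C_\Sigma(\bx)/\det A)^{1/\ell}\big]\le1+\varepsilon .
\]
\item[(ii)] The ellipsoid $\cE=\cE_\Sigma(R/\sqrt\alpha)$ contains $f(\bx)$ with probability at least $1-\alpha$ whenever $\|f\|\le R$. If $J$ is another region with this property and $0<t<1$, then for some $f$ with $\|f\|\le R$,
\[
\p\Big((\vol J)^{1/\ell}\ge\frac{t\sqrt\alpha}{7}\,(\vol\cE)^{1/\ell}\Big)\ge1-\alpha-t^\ell .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The idea is to maximize the expected posterior entropy of $Y(\bx)$. Inequality \eqref{eq:main} will be the first-order condition.

\emph{Step 1: the standardized error is a gradient.}
Fix the design and let $\Sigma$ be positive and injective, so that $\langle u,\Sigma v\rangle$ is a scalar product. For a finite-dimensional subspace $U$, let $\Sigma_U$ be the compression of $\Sigma$ to $U$. We extend $\Sigma_U^{-1}$ by zero on $U^\perp$. Then $\Sigma_U^{-1}=\sum_b v_b\otimes v_b$ for any $\Sigma$-orthonormal basis $(v_b)$ of $U$.

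Let $v_1,\dots,v_p$ be a $\Sigma$-orthonormal basis of the $\Sigma$-orthogonal complement of $E$ in $F$. We obtain
\begin{equation}\label{eq:D}
D_\Sigma:=\Sigma_F^{-1}-\Sigma_E^{-1}=\sum_{b=1}^pv_b\otimes v_b\succeq0,\qquad\tr(\Sigma D_\Sigma)=p\le\ell .
\end{equation}
Let $e_a$ be $k_{x_a}$ minus its $\Sigma$-orthogonal projection on $E$. Then $f(x_a)-\hat f_\Sigma(x_a)=\langle f,e_a\rangle$, and $C_\Sigma(\bx)$ has entries $\langle e_a,\Sigma e_{a'}\rangle$. Write $e_a=\sum_bM_{ab}v_b$, where $M$ is an $\ell\times p$ matrix of rank $p$. The error vector is $M(\langle f,v_b\rangle)_b$, and $C_\Sigma(\bx)=MM^\top$. Therefore
\begin{equation}\label{eq:maha}
\big|f(\bx)-\hat f_\Sigma(\bx)\big|^2_{C_\Sigma(\bx)}=\sum_b\langle f,v_b\rangle^2=\langle f,D_\Sigma f\rangle .
\end{equation}
On the other hand, the function $\phi(\Sigma)=\log\det\Sigma_F-\log\det\Sigma_E$ has derivative $\tr(\Gamma D_\Sigma)$ in the direction $\Gamma$.

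\emph{Step 2: maximization.}
Fix an injective positive operator $\Sigma_0$ with trace at most $\varepsilon$, and let $\mathcal S=\{S\succeq0:\tr S\le1\}$. The set $\mathcal S$ is convex. It is compact and metrizable for the weak operator topology, because $\cH$ is separable and the trace is lower semicontinuous. For a fixed design, $\phi(\Sigma_0+S)$ and $D_{\Sigma_0+S}$ depend continuously on the finite matrix $S_F$, hence on $S$.

Let $G_k$ be the event that all eigenvalues of $(\Sigma_0)_F$ are at least $1/k$. These events increase to the whole space. Define
\[
\Phi_k(S)=\E\big[\mathbf 1_{G_k}\,\phi(\Sigma_0+S)\big].
\]
On $G_k$, the compressions of $\Sigma_0+S$ to $E$ and $F$ have size at most $n+\ell$ and eigenvalues in $[1/k,2]$. By dominated convergence, $\Phi_k$ is continuous on $\mathcal S$ and can be differentiated under the expectation along any segment.

Let $S_k$ maximize $\Phi_k$, and put $\Sigma_k=\Sigma_0+S_k$. If $\|f\|=1$, then $f\otimes f\in\mathcal S$, so the derivative of $\Phi_k$ at $S_k$ in the direction $f\otimes f-S_k$ is non-positive. With \eqref{eq:D} and $S_k\preceq\Sigma_k$, this gives
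\[
\E\big[\mathbf 1_{G_k}\langle f,D_{\Sigma_k}f\rangle\big]\le\E\big[\mathbf 1_{G_k}\tr(S_kD_{\Sigma_k})\big]\le\ell .
\]
Along a subsequence, which does not depend on $f$, the operators $S_k$ converge to some $S\in\mathcal S$. Put $\Sigma=\Sigma_0+S$. For every design, $\mathbf 1_{G_k}D_{\Sigma_k}\to D_\Sigma$ along this subsequence. Fatou's lemma, \eqref{eq:maha} and homogeneity in $f$ prove \eqref{eq:main}.

\emph{Step 3: optimality.}
For (i), take $f=Y\sim\mathcal N(0,\Sigma)$. Given the data, the expectation of $|Y(\bx)-T|_A^2$ is at least
\[
\tr\big(A^{-1}C_\Sigma(\bx)\big)\ge\ell\,\big(\det C_\Sigma(\bx)/\det A\big)^{1/\ell}.
\]
By assumption, its overall expectation is at most $\ell\,\E\|Y\|^2\le\ell(1+\varepsilon)$. Thus the claim holds on average over $Y$, hence for some $f$. In (ii), the coverage follows from \eqref{eq:main} and Markov's inequality. The comparison is Proposition~\ref{prop:lower} with $\Lambda=\Sigma$ and $\lambda=t/7$.
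\end{proof}

\begin{rem}[Link with Gaussian process intervals]
Ordinary Gaussian process intervals use $\Sigma=I$, whose paths are not in $\cH$ when $\dim\cH=\infty$. Theorem~\ref{thm:main} says that the kriging formulas give near-optimal frequentist regions once $K$ is replaced by a suitable $K_\Sigma$. If the design is deterministic, $\ell=1$ and $C(x)>0$, the maximum of $C_S(x)$ over $\mathcal S$ is $C(x)$. It is reached at $S=h\otimes h$, where $h$ is the unit extremal function in \eqref{eq:power}. In this sense \eqref{eq:new} extends \eqref{eq:power}.
\end{rem}

\begin{rem}[Approximate maximizers]
By \eqref{eq:maha}, any injective $\Sigma$ of trace one satisfies \eqref{eq:main} with $\ell$ replaced by the operator norm of $\E D_\Sigma$. This number does not involve $f$. If it equals $\kappa\ell$, the ellipsoid enlarged by $\sqrt\kappa$ is valid, and the comparison in (ii) loses only this factor.
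\end{rem}

\subsection{Global confidence regions}

We now take $X_1,\dots,X_n$ i.i.d.\ with known law $\mu$, and seek a band on a set $\X_0\subset\X$. For $x\in\X_0$, let $\Sigma$ be given by Theorem~\ref{thm:main} for the single point $x$, a design of $m$ points and $\varepsilon=1$. Define
\[
\rho_m(x)=\text{a median of }\sqrt{C_\Sigma(x)} .
\]
We use the median device of \cite{NY}, in a form that allows some trials to be discarded.

\begin{lem}\label{lem:median}
Consider $B$ independent trials, each of which is discarded or returns a number. A returned number is good if it lies in a given interval, and bad otherwise. Suppose that $\p(\text{good})-\p(\text{bad})\ge1/4$ in each trial. Then, with probability at least $1-e^{-B/32}$, some number is returned and the median of the returned numbers lies in the interval.
\end{lem}

\begin{proof}
Score the trials $1$, $-1$ or $0$ according as they are good, bad or discarded. By Hoeffding's inequality, the total is positive with probability at least $1-e^{-B/32}$. The good numbers then form a strict majority of those returned.
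\end{proof}

\begin{thm}[Global band]\label{thm:band}
Let $\delta>0$. Suppose that $\X_0$ can be partitioned into $M$ cells of diameter at most $\delta$ for the distance $\|k_x-k_y\|$. Put $B=\lceil32\log(M/\alpha)\rceil$ and assume that $m=\lfloor n/B\rfloor\ge1$.
\begin{enumerate}
\item[(i)] There is an estimator $\tilde f$, based on $n$ points, such that for every $f\in\cH$,
\[
\p\Big(\forall x\in\X_0,\ |f(x)-\tilde f(x)|\le\|f\|\,\big(3\rho_m(x)+2\delta\big)\Big)\ge1-\alpha .
\]
\item[(ii)] Conversely, let $x\in\X_0$ and $k\ge1$. Consider any interval, based on $k$ points, that covers $f(x)$ with probability at least $1-\alpha$ for all $f$ in a closed ball of radius $R$. For some $f$ in the ball, its half-length is at least $R\rho_k(x)/56$ with probability at least $3/8-\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
In each cell, choose a point $z$ at which $\rho_m$ is within $\delta/3$ of its infimum on the cell. Form $B$ disjoint blocks of $m$ observations. Using the operator $\Sigma$ attached to $z$, discard a block if $C_\Sigma(z)>\rho_m(z)^2$, and return $\hat f_\Sigma(z)$ otherwise. Let $\tilde f$ be equal, on the cell, to the median of the returned numbers, or to $0$ if there are none.

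Call a number good if it is within $3\|f\|\rho_m(z)$ of $f(z)$. A block is kept with probability at least $1/2$. By \eqref{eq:main} and Markov's inequality, it is kept and bad with probability at most $1/9$. Since $1/2-2/9>1/4$, Lemma~\ref{lem:median} applies. With probability at least $1-Me^{-B/32}\ge1-\alpha$, all $M$ medians are good. For $x$ in the cell of $z$, we then have
\[
|f(x)-\tilde f(x)|\le\|f\|\big(\delta+3\rho_m(z)\big)\le\|f\|\big(3\rho_m(x)+2\delta\big).
\]
For (ii), apply Proposition~\ref{prop:lower} with $\ell=1$, $\lambda=1/56$ and the operator $\Sigma$ that defines $\rho_k(x)$. Then intersect with the event $\sqrt{C_\Sigma(x)}\ge\rho_k(x)$, which has probability at least $1/2$.
\end{proof}

Fix $\alpha\in(0,1/4]$. Let $w_n(x)$ be the infimum of all $r$ for which some estimator satisfies $\p(|f(x)-\tilde f(x)|\le r)\ge1-\alpha$ whenever $\|f\|\le1$. Define $W_n$ in the same way, with the supremum of the error over $\X_0$. Theorem~\ref{thm:band} gives $\rho_n(x)\le56\,w_n(x)$ and
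\begin{equation}\label{eq:sandwich}
\frac1{56}\sup_{\X_0}\rho_n\ \le\ W_n\ \le\ 3\sup_{\X_0}\rho_{\lfloor n/B\rfloor}+2\delta .
\end{equation}
For a H\"older continuous kernel on a bounded subset of $\R^d$, one may take $B=O(\log(1/\delta))$ as $\delta\to0$. Theorem~\ref{thm:sinc} below shows that a factor of order $\log M$ in the sample size can be necessary.

\subsection{When the norm is unknown}

The centres and shapes of our regions do not involve $\|f\|$. Any upper confidence bound on the norm, such as those of \cite{GR}, can therefore be inserted, and the two error probabilities add up.

The bias assumption of \cite{GR} makes sense in any RKHS. Let $P$ be the orthogonal projector on a known finite-dimensional subspace $V\subset\cH$, let $0<\zeta<1$, and put
\[
\mathcal F=\{f\in\cH:\|f-Pf\|^2\le\zeta\|f\|^2\}.
\]
Let $\Pi$ be the orthogonal projector on $E$, so that $\hat f=\Pi f$. The operator norm $\theta$ of $(I-\Pi)P$ can be computed from the design.

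\begin{prop}\label{prop:norm}
Put $\widehat R=\|\hat f\|/(\sqrt{1-\zeta}-\theta)$ if $\theta<\sqrt{1-\zeta}$, and $\widehat R=\infty$ otherwise. Then $\|f\|\le\widehat R$ for every $f\in\mathcal F$ and every design. If $V$ is spanned by orthonormal eigenfunctions of the integral operator of $K$ under $\mu$, with eigenvalues $\lambda_1,\dots,\lambda_N>0$, then
\[
\E\,\theta^2\le\frac{\sup_xK(x,x)}{n}\sum_{l=1}^N\frac1{\lambda_l}.
\]
\end{prop}

\begin{proof}
We have $\sqrt{1-\zeta}\,\|f\|\le\|Pf\|\le\|P\Pi f\|+\|P(I-\Pi)f\|\le\|\hat f\|+\theta\|f\|$. Next, let $\psi_l$ be the eigenfunctions, normalized in $\cH$, so that $\int\psi_l^2d\mu=\lambda_l$. The element $(n\lambda_l)^{-1}\sum_i\psi_l(X_i)k_{X_i}$ of $E$ has mean $\psi_l$ and variance at most $\sup_xK(x,x)/(n\lambda_l)$. It remains to use $\theta^2\le\sum_l\|\psi_l-\Pi\psi_l\|^2$.
\end{proof}

With $\widehat R$ in place of the norm, our regions are valid on $\mathcal F$. They also remain near-optimal. Indeed, for $f_0\in V$, the cone $\mathcal F$ contains the ball of centre $f_0$ and radius $R=\sqrt\zeta\|f_0\|$, to which the lower bounds apply. On this ball, $\widehat R\le4R/\sqrt{\zeta(1-\zeta)}$ as soon as $\theta\le\sqrt{1-\zeta}/2$.

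\section{The Paley-Wiener and standard Sobolev spaces}\label{sec:PW}

By Proposition~\ref{prop:lower}, the power function has the optimal order at $x$ if a single operator $\Lambda$ of trace at most one makes $C_\Lambda(x)$ comparable to $C(x)$. This happens in both spaces studied in \cite{GR}.

\begin{prop}\label{prop:PW}
In each case below there is a positive semi-definite $\Lambda$ with $\tr\Lambda\le1$, not depending on the realized design, that has the stated property.
\begin{enumerate}
\item[(i)] Let $\cH=\cH^1(0,1)$, let $\mu$ be uniform, $x\in[0,1]$ and $0<\beta<1/3$. Then $C_\Lambda(x)\ge\beta^2C(x)/3$ with probability at least $1-3\beta$.
\item[(ii)] Let $\cH\subset L^2(\R)$ be the Paley-Wiener space with band $[-\eta,\eta]$, let $x\in\R$ and $n\ge20\eta$. Then $C_\Lambda(x)\ge e^{-60\eta}C(x)/8$ for every design of $n$ distinct points of $[0,1]$.
\end{enumerate}
\end{prop}

\begin{proof}
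We use the identity $C(x)=\sup\{h(x)^2:\|h\|\le1,\ h(\bX)=0\}$.

(i) Let $\Delta$ be the distance from $x$ to the design. Then $C(x)\le\Delta$ and $\E\Delta\le1/n$. Put $b=\beta/n$, $u(y)=(b-|y-x|)_+/\sqrt{3b}$ and $\Lambda=u\otimes u$. We have $\|u\|\le1$. With probability at least $1-3\beta$, $b\le\Delta\le1/(\beta n)$. In that case $u$ vanishes on the design, and $C_\Lambda(x)=u(x)^2=b/3\ge\beta^2C(x)/3$.

(ii) Put $r=n/(10\eta)\ge2$. Let $\mathcal G$ be the space of real entire functions $g$ of exponential type at most $\eta$ such that
\[
N(g)^2=\int_\R\max(|t|,r)^{2n}g(t)^2\,dt<\infty .
\]
The number $\kappa=\sup\{|g(x)|:g\in\mathcal G,\ N(g)\le1\}$ is finite and does not depend on the design.

Let $p(z)=\prod_i(z-X_i)$. For $|z|\ge r$ we have $|p(z)|\ge(1-1/r)^n|z|^n\ge e^{-20\eta}|z|^n$. Suppose that $\|h\|\le1$ and $h(\bX)=0$, and put $g=h/p$. We have $|h(z)|\le\sqrt{\eta/\pi}\,e^{\eta|z|}$. The maximum principle on the disc $|z|\le10r$ gives
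\[
r^n|g(t)|\le\sqrt{\eta/\pi}\;e^{20\eta}(e/10)^n\qquad(|t|\le r).
\]
Each of the ranges $|t|\le r$ and $|t|>r$ thus contributes at most $e^{40\eta}$ to $N(g)^2$. Hence
\begin{equation}\label{eq:PW}
C(x)\le2e^{40\eta}\kappa^2p(x)^2 .
\end{equation}

Choose $g_*\in\mathcal G$ with $N(g_*)\le1$ and $|g_*(x)|\ge\kappa/2$. By the Paley-Wiener theorem, the functions $u_k(t)=r^kt^{n-k}g_*(t)$, $0\le k\le n$, belong to the unit ball of $\cH$. Moreover $pg_*=\sum_kc_ku_k$, with $|c_k|\le\binom nkr^{-k}\le\gamma_k:=(10\eta)^k/k!$. Put $\Lambda=e^{-10\eta}\sum_k\gamma_ku_k\otimes u_k$, which has trace at most one. For $v\in k_x+E$,
\[
p(x)^2g_*(x)^2=\langle pg_*,v\rangle^2\le\Big(\sum_k\gamma_k\Big)\sum_k\gamma_k\langle u_k,v\rangle^2\le e^{20\eta}\langle v,\Lambda v\rangle .
\]
We conclude with \eqref{eq:min} and \eqref{eq:PW}.
\end{proof}

\section{Two cases where the power function is wasteful}\label{sec:gain}

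In this section $\alpha\in(0,1/4]$ is fixed, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$.

\subsection{The sinc kernel in dimension three}

Consider the formula of the Paley-Wiener kernel, now read on $\R^3$:
\[
K(x,y)=\frac{\sin(\eta|x-y|)}{\eta|x-y|}=\int_{S^2}e^{i\eta\,\omega\cdot(x-y)}\,d\sigma(\omega),
\]
where $\sigma$ is the uniform probability. The RKHS consists of the functions $f(x)=\int g(\omega)e^{i\eta\omega\cdot x}d\sigma(\omega)$ with $g(-\omega)=\overline{g(\omega)}$, and $\|f\|=\|g\|_{L^2(\sigma)}$. They solve the Helmholtz equation with wave number $\eta$. Let $\X_0$ be the unit ball, and let $\mu$ be uniform on the concentric ball of radius $2$.

\begin{thm}\label{thm:sinc}
There are constants $c,\eta_0>0$ such that the following holds when $\eta\ge\eta_0$ and $\log\eta\le n\le c\eta^2$. For every design of $n$ points, the mean of $C$ over $\X_0$ is at least $1/2$. In contrast,
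\[
\sup_{x\in\X_0}w_n(x)\lesssim\frac1{\sqrt n},\qquad W_n\asymp\sqrt{\frac{\log\eta}{n}} .
\]
All constants depend only on $\alpha$.
\end{thm}

A band of small fixed width thus needs about $\log\eta$ points, while \eqref{eq:power} needs at least of order $\eta^2$.

\begin{proof}
We first recall an estimate of Agmon-H\"ormander type. The integral of $f^2$ under the standard Gaussian law is
\[
\iint g(\omega)\overline{g(\omega')}\,e^{-\eta^2(1-\omega\cdot\omega')}\,d\sigma\,d\sigma\le\frac{\|f\|^2}{2\eta^2},
\]
by Schur's test, since $\omega\cdot\omega'$ is uniform on $[-1,1]$. Hence
\begin{equation}\label{eq:AH}
\int_{|y|\le2}f(y)^2dy\lesssim\eta^{-2}\|f\|^2 .
\end{equation}
If $(u_i)$ is an orthonormal basis of $E$, then $1-C=\sum_iu_i^2$. Its mean over $\X_0$ is $O(n/\eta^2)$, which proves the first claim.

\emph{Upper bounds.}
The mean of $f$ over the sphere of centre $x$ and radius $r$ is $f(x)\sin(\eta r)/(\eta r)$. For $x\in\X_0$, let $A=\{y:1/2\le|y-x|\le1\}$ and $b=\int_AK(x,y)^2d\mu(y)\asymp\eta^{-2}$. Then
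\[
f(x)=\int vf\,d\mu,\qquad v=b^{-1}K(x,\cdot)\mathbf 1_A,\qquad|v|\lesssim\eta .
\]
By \eqref{eq:AH}, the variance of $v(X_1)f(X_1)$ is $O(\|f\|^2)$. So $\rho_m(x)\le56\,w_m(x)\lesssim m^{-1/2}$ for all $m\ge1$. Since $\|k_x-k_y\|\le\eta|x-y|$, we may take $\delta=1/\eta$ and $M\asymp\eta^6$ in \eqref{eq:sandwich}. This proves the upper bound on $W_n$ when $n\ge B$. When $n<B$, use $W_n\le1$.

\emph{Lower bound.}
Partition $S^2$ into $O(\eta^2)$ antipodal pairs of cells of diameter at most $1/(10\eta)$. Let $V\subset\cH$ correspond to the functions $g$ that are constant on each cell, and let $P$ be the projector on $V$. Then $\|k_z-Pk_z\|\le1/10$ for $z\in\X_0$. Let $\xi$ be a standard Gaussian vector of $V$. We have $\E\|\xi\|^2\lesssim\eta^2$, and Dudley's inequality gives $\E\sup_{\X_0}|\xi|\lesssim\sqrt{\log\eta}$. With $Z$ independent and uniform on $\X_0$, take
\[
f=aPk_Z+\tau\xi/\eta,\qquad a=\tau^2\sqrt{(\log\eta)/n}\le\tau^2 .
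\]
Note that $\E\sup_{\X_0}|\tau\xi/\eta|\lesssim a\sqrt c/\tau$. Choose $\tau$ small, and then $c$ small. With probability at least $0.9$, we have $\|f\|\le1$ and $\sup_{\X_0}|f-ak_Z|\le a/5$.

Suppose that $W_n<a/10$, and let $\tilde f$ be a corresponding estimator. With probability at least $0.65$, the point $Z$ belongs to
\[
S=\big\{z\in\X_0:\ \sup\nolimits_{\X_0}|\tilde f-ak_z|\le0.3a\big\}.
\]
Two points of $S$ satisfy $K(z,z')\ge0.4$, hence $|z-z'|\le2.5/\eta$. So $S$ fills at most a fraction $(2.5/\eta)^3$ of $\X_0$.

Given the design, the data are equivalent to the projection of $f$ on $PE$. Let $(u_i)$ now be an orthonormal basis of this space, which has dimension at most $n$. Given also $Z=z$, the Kullback-Leibler divergence from the case $a=0$ is $a^2\eta^2(2\tau^2)^{-1}\sum_iu_i(z)^2$. By \eqref{eq:AH}, its mean is $O(a^2n/\tau^2)=O(\tau^2\log\eta)$. Fano's inequality \eqref{eq:fano} gives
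\[
\p(Z\in S)\le\frac{O(\tau^2\log\eta)+\log2}{3\log(\eta/2.5)} .
\]
This is less than $0.65$ for $\tau$ small and $\eta$ large, a contradiction.
\end{proof}

\subsection{Inner product kernels in high dimension}

Let $\X=\X_0=S^{d-1}$ with its uniform law $\mu$, and let
\[
K(x,y)=\sum_{k\ge0}a_k(x\cdot y)^k,\qquad a_k>0,\quad\sum_ka_k=1,\qquad A_q=\sum_{k>q}a_k ,
\]
where the $a_k$ do not depend on $d$. This covers Gaussian kernels with a fixed length scale. It also covers Mat\'ern kernels with fixed parameters, which are mixtures of them.

\begin{thm}\label{thm:sphere}
Let $j\ge1$ be an integer, $j<\gamma<j+1$ and $n=\lfloor d^\gamma\rfloor$. As $d\to\infty$, we have $\int C\,d\mu\ge A_j-o(1)$ uniformly over all designs of $n$ points, whereas
\[
W_n^2\to A_{2j},\qquad w_n(x)^2\to A_{2j+1}.
\]
\end{thm}

So a half-width slightly above $\sqrt{A_{2j}}$ is reached with $d^\gamma$ points for any $\gamma>j$. The bound \eqref{eq:power} does not reach it for any $\gamma<2j$.

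\begin{proof}
We use the notation $N_k$, $Q_k$ of Appendix B. Implied constants do not depend on $d$. Write $t^k=\sum_{l\le k}c_{kl}Q_l(t)$. The $c_{kl}$ are non-negative and sum to one over $l$, and $c_{kk}\to1$ because $Q_k(t)\to t^k$. Hence $K(x,y)=\sum_kb_kQ_k(x\cdot y)$, with $b_k\ge a_kc_{kk}$ and $\sum_kb_k=1$. It follows that $b_k\to a_k$ and $\beta_q:=\sum_{k>q}b_k\to A_q$.

Let $P_q$ be the projector on harmonics of degree at most $q$. The eigenvalues of $K$ are $b_k/N_k$, so for $\|f\|\le1$,
\begin{equation}\label{eq:tail}
\|f-P_qf\|_\infty^2\le\beta_q,\qquad\|f-P_qf\|_2^2\le1/N_{q+1}.
\end{equation}
Let $(u_i)$ be an orthonormal basis of $E$. Bessel's inequality gives $\sum_i(P_ju_i)(x)^2\le1-\beta_j$. Therefore $\int(1-C)d\mu=\sum_i\|u_i\|_2^2\le1-\beta_j+n/N_{j+1}$, which is the first claim. Note also that $\|k_x-k_y\|\to0$ as $|x-y|\to0$, uniformly in $d$.

\emph{Upper bounds.}
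Let $\|f\|\le1$. Put $H_q(x,y)=\sum_{k\le q}N_kQ_k(x\cdot y)$ and $D=H_j(x,x)\asymp d^j$. On the first half of the sample, run the randomized Kaczmarz recursion \cite{SV}
\[
g_0=0,\qquad g_i=g_{i-1}+D^{-1}(f-g_{i-1})(X_i)\,H_j(X_i,\cdot).
\]
Expanding the square gives
\[
\E\|P_jf-g_i\|_2^2=(1-D^{-1})\,\E\|P_jf-g_{i-1}\|_2^2+D^{-1}\|f-P_jf\|_2^2 .
\]
Since $n/D\asymp d^{\gamma-j}$, the last iterate $g$ satisfies $\|f-g\|_2\lesssim d^{-(j+1)/2}$ with probability at least $1-\alpha/2$. We condition on such a $g$.

Let $q\ge j$, $z\in\X$ and $v=H_q(z,\cdot)$. Then $P_qf(z)=g(z)+\int v(f-g)d\mu$. For fixed $p>2$, \eqref{eq:hyper} gives $\|v\|_p\lesssim d^{q/2}$. Estimate the integral by an average over $m$ new points, after replacing $v$ by zero where $|v|>m^{1/p}\|v\|_p$. The bias and the standard deviation are both at most $m^{1/p-1/2}\|v\|_p\|f-g\|_2$. With probability at least $3/4$, the error is therefore
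\begin{equation}\label{eq:err}
O\big(d^{(q-j-1)/2}\,m^{1/p-1/2}\big).
\end{equation}
We apply Lemma~\ref{lem:median} to blocks taken from the second half of the sample.

For one point, a bounded number of blocks suffices, so $m\asymp d^\gamma$, and we take $q=2j+1$. For the band, fix $\delta>0$ and cover the sphere by $e^{O(d)}$ cells of diameter at most $\delta$ for the kernel distance. Then $O(d)$ blocks suffice, so we may take $m\asymp d^{\gamma-1}$, and we take $q=2j$. In both cases \eqref{eq:err} is $O(d^{(j-\gamma)/2+\gamma/p})$, which tends to zero for $p$ large. By \eqref{eq:tail}, $\limsup w_n(x)\le\sqrt{A_{2j+1}}$ and $\limsup W_n\le\sqrt{A_{2j}}+\delta$, where $\delta$ is arbitrary.

\emph{Lower bounds: reduction to white noise.}
Take $q=2j+1$ for one point and $q=2j$ for the band. Fix $L>q$ and a small $\tau>0$. Put
\[
s^2=\sum_{q<k\le L}b_k,\qquad\psi_z=s^{-1}(P_L-P_q)k_z ,
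\]
so that $\|\psi_z\|=1$ and $\psi_z(z)=s$. Suppose that, for infinitely many $d$, an estimator $\tilde f$ achieves the half-width $r=(1-2\tau)s-3\tau$. We derive a contradiction. The lower bounds then follow as $\tau\to0$ and $L\to\infty$.

Let $N=N_{j+1}$, and let $\xi$ be a centred Gaussian element of $\cH$ with covariance $(P_{j+1}-P_j)/N$. Let $\epsilon$ be a uniform sign. Let $Z=x$ in the pointwise case, and let $Z$ be uniform on the sphere otherwise. These variables are independent. Take
\[
f=\epsilon(1-2\tau)\psi_Z+\tau\xi .
\]
We have $\|\xi\|\le2$ with probability tending to one. Hence, with probability at least $3/4-o(1)$,
\begin{equation}\label{eq:succ}
|\tilde f-\epsilon(1-2\tau)\psi_Z|\le(1-2\tau)s-\tau ,
\end{equation}
at $x$ in the first case and everywhere in the second.

Given the design, $\xi(\bX)$ has covariance $b_{j+1}G/N$, where $G_{il}=Q_{j+1}(X_i\cdot X_l)$. For fixed $i$, the $G_{il}$ with $l\ne i$ are i.i.d., with $\E G_{il}^2=1/N$. By \eqref{eq:hyper}, $\E G_{il}^4\lesssim N^{-2}$. Bounding the largest deviation by the root of the sum of squared deviations, we get $\E\max_i\sum_{l\ne i}G_{il}^2\lesssim n/N$. By \eqref{eq:gram}, $G\succeq I/2$ with probability tending to one.

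On this event, $\tau\xi(\bX)$ is distributed as the sum of a white noise of variance $\nu^2=\tau^2b_{j+1}/(2N)$ and an independent Gaussian vector. Up to $o(1)$ in total variation, the data can thus be simulated from the design and
\begin{equation}\label{eq:white}
y_i=\epsilon h_Z(X_i)+\mathcal N(0,1),\qquad h_z=(1-2\tau)\psi_z/\nu ,
\end{equation}
with independent noises. By \eqref{eq:tail}, $\kappa:=n\|h_z\|_2^2\lesssim d^{\gamma+j-q}$.

In the pointwise case, the divergence between the two signs is $2\kappa\to0$. But \eqref{eq:succ} says that $\tilde f(x)$ has sign $\epsilon$, which is a contradiction.

\emph{Lower bound for the band.}
Now $\kappa=o(d)$. By \eqref{eq:hyper}, $m_4:=\|h_z\|_4^4\lesssim d^{-2j}$, so $nm_4\to0$ because $\gamma<2j$. We may therefore replace $h_z$ by $\bar h_z=h_z\mathbf 1_{|h_z|\le1}$ in \eqref{eq:white}, at a cost of at most $nm_4$ in total variation. H\"older's inequality gives $|\int\bar h_z\bar h_{z'}-\int h_zh_{z'}|\le2m_4$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
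\[
\int e^{\bar h_z\bar h_{z'}}d\mu\le1+\int h_zh_{z'}\,d\mu+3m_4 .
\]
The last integral is $\|h_z\|_2^2$ times a convex combination of the $Q_k(z\cdot z')$ with $k\ge3$. Let $\p_\pm$ be the law of the white noise data given $\epsilon=\pm1$, and let $\p_0$ be its law without signal. With $Z'$ an independent copy of $Z$, \eqref{eq:Q} and \eqref{eq:subg} give
\[
1+\chi^2(\p_\pm,\p_0)=\E\Big(\int e^{\bar h_Z\bar h_{Z'}}d\mu\Big)^n\le e^{3nm_4+\kappa/(d-1)}\,\E e^{\kappa(Z\cdot Z')^2}\to1 .
\]
So no rule finds $\epsilon$ with probability above $1/2+o(1)$.

Let $S_\pm$ be the set of values of $Z$ for which \eqref{eq:succ} holds everywhere with $\epsilon=\pm1$. If $z\in S_+$ and $z'\in S_-$, evaluating both inequalities at $z$ gives
\[
2\tau\le s-\psi_{z'}(z)\le\|k_z-k_{z'}\| .
\]
The Euclidean distance between $S_+$ and $S_-$ is thus bounded below, uniformly in $d$. By concentration on the sphere, one of the two sets has measure at most $2e^{-c'd}$, for some $c'>0$. Let $\hat\epsilon$ be the sign of the larger set. By \eqref{eq:fano},
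\[
\p(Z\in S_{-\hat\epsilon})\le\frac{\kappa/2+\log2}{c'd-\log2}\to0 .
\]
As $Z\in S_\epsilon$ with probability at least $3/4-o(1)$, we get $\p(\hat\epsilon=\epsilon)\ge3/4-o(1)$. This is the required contradiction.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

For noiseless data on a random design of known law, the role of the power function is played by the kriging covariance of a Gaussian prior that maximizes the expected posterior entropy, up to a small regularization. This holds in every separable RKHS, with no assumption on eigenvalues or eigenfunctions. For the two spaces of \cite{GR}, the power function already has the right order in $n$ at a given point. For other classical kernels, it can require exponentially more observations than necessary.

The results have three limits. First, the design law must be known. Second, $\Sigma$ depends on the prediction points and comes from a variational problem, for which we give no efficient algorithm. Third, the global band is optimal only up to the factor $B$ in the sample size. This factor is needed for the kernel of Theorem~\ref{thm:sinc}, but a characterization of $W_n$ up to constants for each individual kernel remains open.

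\subsection*{Appendix A. Probabilistic inequalities}

Hoeffding's inequality, Dudley's entropy bound and concentration on the sphere are used in their standard forms \cite{BLM}. The last one implies that, of two subsets of $S^{d-1}$ at distance at least $t$, one has measure at most $2e^{-cdt^2}$, with $c$ universal.

We use Fano's inequality in the following form. For two probability measures and an event $A$,
\begin{equation}\label{eq:fano}
\p(A)\le\frac{\mathrm{KL}(\p,\mathbb Q)+\log2}{\log(1/\mathbb Q(A))}.
\end{equation}
In both applications, $\mathbb Q$ is the law without signal, under which $Z$ is independent of the data.

Let $U_1,\dots,U_n$ be independent vectors of $\R^N$, with $2\le n\le N$, $\E U_iU_i^\top=I$ and $|U_i|^2=N$. Put $G_{il}=U_i\cdot U_l/N$. By \cite[Theorem 5.62]{Ver},
\begin{equation}\label{eq:gram}
\E\|G-I\|_{\mathrm{op}}\lesssim\Big(\log n\ \E\max_i\sum_{l\ne i}G_{il}^2\Big)^{1/2}.
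\end{equation}
We use this only when the right side tends to zero. There, $U_i$ lists the values at $X_i$ of an $L^2(\mu)$-orthonormal basis of the harmonics of degree $j+1$.

\subsection*{Appendix B. Spherical harmonics}

We refer to \cite{AH} and take $d\ge3$. The harmonics of degree $k$ on $S^{d-1}$ form a space of dimension $N_k$. This dimension is non-decreasing in $k$, and $N_k\sim d^k/k!$ as $d\to\infty$. The reproducing kernel of this space in $L^2(\mu)$ is $N_kQ_k(x\cdot y)$, where
\[
Q_k(t)=\E\big(t+i\sqrt{1-t^2}\,U\big)^k
\]
and $U$ is a coordinate of a uniform point of $S^{d-2}$. Hence $Q_k(t)\to t^k$ as $d\to\infty$, and
\begin{equation}\label{eq:Q}
|Q_k(t)|\le t^2+1/(d-1)\qquad(k\ge2,\ |t|\le1).
\end{equation}
A positive semi-definite inner product kernel has non-negative coefficients on the $Q_k$. The even moments of a coordinate $T$ of a uniform point of $S^{d-1}$ are at most those of $\mathcal N(0,1/d)$, so
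\begin{equation}\label{eq:subg}
\E e^{\kappa T^2}\le(1-2\kappa/d)^{-1/2}\qquad(0\le\kappa<d/2).
\end{equation}
Finally, by \cite{Bec}, a harmonic $h$ of degree $k$ satisfies
\begin{equation}\label{eq:hyper}
\|h\|_p\le(p-1)^{k/2}\|h\|_2\qquad(p\ge2).
\end{equation}

\begin{thebibliography}{99}\small
\bibitem{AH} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{Bak} N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.}, 4, 1959.
\bibitem{Bec} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA}, 89, 1992.
\bibitem{BC} R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. \emph{Math. Oper. Res.}, 5, 1980.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
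\bibitem{CLW} H. Chen, J. Long and L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833, 2023.
\bibitem{CH22} B. Cs. Cs\'aji and B. Horv\'ath. Nonparametric, nonasymptotic confidence bands with Paley-Wiener kernels for band-limited functions. \emph{IEEE Control Syst. Lett.}, 6, 2022.
\bibitem{CH26} B. Cs. Cs\'aji and B. Horv\'ath. MiNCE: nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra. arXiv:2609.09436, 2026.
\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem{GR} F. Gamboa and O. Roustant. Non-asymptotic confidence regions on RKHS. The Paley-Wiener and standard Sobolev space cases. arXiv:2507.06657, 2025.
\bibitem{GW} M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In \emph{On Numerical Approximation}. University of Wisconsin Press, 1959.
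\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem{KPUU} D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich. Sampling recovery in $L_2$ and other norms. arXiv:2305.07539, 2023.
\bibitem{Kun} R. J. Kunsch. Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. arXiv:1712.03843, 2017.
\bibitem{KWW} F. Y. Kuo, G. W. Wasilkowski and H. Wo\'zniakowski. Multivariate $L_\infty$ approximation in the worst case setting over reproducing kernel Hilbert spaces. \emph{J. Approx. Theory}, 152, 2008.
\bibitem{Mat} P. Math\'e. A minimax principle for the optimal error of Monte Carlo methods. \emph{Constr. Approx.}, 9, 1993.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nov} E. Novak. Optimal linear randomized methods for linear operators in Hilbert spaces. \emph{J. Complexity}, 8, 1992.
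\bibitem{Pin} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16, 1980.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press, 2012.
\bibitem{WTF} T. Wenzel, A. Tokmak and C. Fiedler. Reliable sampling-based RKHS norm estimation via superconvergence. arXiv:2605.20091, 2026.
\end{thebibliography}

\end{document}
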